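# Efficient estimation of generalized expectations of a population spectral distribution without the Marčenko–Pastur model

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the estimation of $p^{-1}\operatorname{tr}f(\Sigma_p)$ from $n$ i.i.d. vectors in $\mathbb R^p$ when $p/n\to c\in(0,\infty)$. The one-dimensional marginals have bounded moments of some order $q>4$. No other structure is assumed, and the Marčenko–Pastur law may fail. To each population we attach a family of integral operators indexed by a complex number. Suppose that $f$ is analytic on and inside a contour around the spectrum on which their norms are at most a constant below one. We construct a polynomial-time estimator whose error is an explicit sample mean plus a term of order $1/n$, and express its variance through a Fredholm determinant. Under a further nondegeneracy and moment condition, we find its limiting laws and prove that it has the smallest asymptotic variance among estimators whose bias is negligible near the population. For estimators with bias $o(1/n)$, the threshold one cannot be raised. For Gaussian data the variance equals that of the estimator of Li and Yao (2015).

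**Keywords** Large covariance matrix · Population spectral distribution · Generalized expectation · U-statistic · Fredholm determinant · Semiparametric efficiency

## 1 Introduction

Let $\mathbf x_1,\dots,\mathbf x_n$ be i.i.d. copies of a vector $\mathbf x\in\mathbb R^p$ with law $P=P_n$, and put $\Sigma=\Sigma_p=\mathrm E\,\mathbf x\mathbf x^\top$. For a centred population this is the covariance matrix. The empirical distribution $H_p$ of its eigenvalues is the population spectral distribution (PSD), and

$$H_p(f)=\int f\,dH_p=\frac1p\operatorname{tr}f(\Sigma)$$

is a generalized expectation of the PSD. When $p$ is comparable to $n$, substituting the sample covariance matrix for $\Sigma$ gives an inconsistent estimate.

The established remedy is to invert the Marčenko–Pastur equation; see El Karoui (2008), Mestre (2008) and Bai et al. (2010). Li and Yao (2015) did this for analytic $f$ by a contour integral and proved a central limit theorem (CLT) at rate $n$. Deitmar (2025) obtained the error $O(n^{\varepsilon-1})$ in a nonparametric setting, with a CLT for Gaussian data. In these works $\mathbf x$ is a linear image of a vector with independent coordinates.

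Some such restriction is necessary for this approach. The Marčenko–Pastur law depends on the concentration of quadratic forms (Bai and Zhou, 2008; Yaskov, 2016), and it fails for elliptical laws and mixtures (El Karoui, 2009; Li and Yao, 2018). In their analysis of stock returns, Li and Yao (2015) suggested that inference on the PSD should extend beyond their model. This raises three questions. Which generalized expectations remain estimable without a model? What is the best possible precision? How much of the rate $n$ is due to the model?

We answer them for i.i.d. data with bounded marginal moments. The central object is the integral operator on $L^2(P)$ with kernel

$$\frac1n\left|x^\top(uI-\Sigma)^{-1}y\right|^2,\qquad u\in\mathbb C,$$

and its norm $\rho_n(u)$. Suppose that $f$ is analytic on and inside a contour around the spectrum on which $\rho_n\le\rho_0<1$. Then $H_p(f)$ can be estimated up to an explicit sample mean and an error $O_P(1/n)$ (Theorem 1). Under a nondegeneracy and moment condition, the error is asymptotically a quadratic polynomial in Gaussian variables, and it is normal in two broad cases (Theorem 2). Under the same condition, no estimator with locally negligible bias has a smaller asymptotic variance (Theorem 3). Where $\rho_n\ge1$, no estimator of $p^{-1}\log\det(uI-\Sigma)$ with local bias $o(1/n)$ has an error of the form in Theorem 1 (Corollary 1).

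For Gaussian data we recover both the Marčenko–Pastur inversion domain and the variance of Li and Yao (2015). Thus neither their rate nor their variance depends on knowing the model.

Several ingredients are known. Unbiased estimation of $\operatorname{tr}\Sigma^k$ by cyclic products of inner products appears in Chen et al. (2010) for $k=2$. Kong and Valiant (2017) treat general $k$, using increasing cycles in the independent component model. Koltchinskii (2024) treats smooth trace functionals of Gaussian covariances with effective rank small relative to $n$. Our expansion is one in higher order influence functions (Robins et al., 2008), and our lower bound is of the type of Bhattacharyya (1946). Random low rank alternatives, and their link with cycle statistics, come from Onatski et al. (2013) and Banerjee and Ma (2018). The new feature is that all orders contribute at the scale $1/n$, and that their sum is determined, from above and from below, for a general population.

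We do not treat dependent observations or unbounded spectra. The lower bound restricts the bias, and is not a minimax bound over all estimators.

Section 2 defines the estimator and Section 3 states its properties. Section 4 works out examples, Section 5 treats clusters and spikes, and Section 6 contains the proofs.

## 2 Generalized expectation estimation without a model

Write $(n)_k=n(n-1)\cdots(n-k+1)$, and let $\sum^*$ denote summation over tuples of distinct indices. Put $\widehat m_0=p$ and

$$\widehat m_k=\frac1{(n)_k}\sum\nolimits^*(\mathbf x_{i_1}^\top\mathbf x_{i_2})(\mathbf x_{i_2}^\top\mathbf x_{i_3})\cdots(\mathbf x_{i_k}^\top\mathbf x_{i_1}).$$

This is unbiased for $\operatorname{tr}\Sigma^k$ under every law with finite second moments.

By a contour $\Gamma$ we mean finitely many smooth, mutually exterior, positively oriented Jordan curves whose union is symmetric about the real axis. Let $\mathcal D$ be the closed region they bound. Let $f$ be analytic near $\mathcal D$, with $f(\bar u)=\overline{f(u)}$. Other analytic functions split as $f_1+\mathrm if_2$ with $f_1,f_2$ of this kind. Choose real polynomials $f_n(u)=\sum_k\alpha_ku^k$ such that, for large $n$,

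$$\deg f_n\le N_n:=\lfloor n^{1/30}\rfloor,\qquad \sup_{\mathcal D}\big(|f_n-f|+|f_n'-f'|\big)\le n^{-2}. \tag{1}$$

The Bernstein–Walsh theorem gives geometric convergence of polynomial approximations on a slightly larger region (Ransford, 1995, Theorem 6.3.1). Hence degree $O(\log n)$ is enough. For entire $f$, the Taylor polynomial of degree $\lceil\log n\rceil$ works for every $\mathcal D$. The estimator is

$$\widehat T_n=\sum_k\alpha_k\widehat m_k,\qquad \widehat H(f)=\widehat T_n/p .$$

To describe its error, let $\Gamma$ enclose the spectrum of $\Sigma$, and put $R_u=(uI-\Sigma)^{-1}$ and $\Delta_i=\mathbf x_i\mathbf x_i^\top-\Sigma$. Expanding $\log\det(I-R_uA)$ and integrating by parts gives

$$\operatorname{tr}f(\Sigma+A)=\operatorname{tr}f(\Sigma)+\sum_{r\ge1}\frac1{2\pi\mathrm ir}\oint_\Gamma f'(u)\operatorname{tr}(R_uA)^r\,du, \tag{2}$$

whenever $\|A\|$ is less than the distance from $\Gamma$ to the spectrum. Accordingly, define

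$$W_r(u)=\frac1{r\,(n)_r}\sum\nolimits^*\operatorname{tr}(R_u\Delta_{i_1}\cdots R_u\Delta_{i_r}),\qquad U_r=\frac1{2\pi\mathrm i}\oint_\Gamma f'(u)W_r(u)\,du,\qquad V_r=\mathrm EU_r^2 .$$

The $U_r$ are real, centred and mutually orthogonal. The first is a sample mean:

$$U_1=\frac1n\sum_i\ell(\mathbf x_i),\qquad \ell(x)=x^\top f'(\Sigma)x-\operatorname{tr}\Sigma f'(\Sigma).$$

Let $K_{u,v}$ be the operator on $L^2(P)$ with kernel $n^{-1}(x^\top R_uy)(x^\top R_vy)$. The operator $K_{u,\bar u}$ is self-adjoint, and $\rho_n(u)=\|K_{u,\bar u}\|$. When $\rho_n<1$ on $\Gamma$, we set

$$\sigma_n^2=V_1+V_2+w_n,\qquad w_n=\frac1{2\pi^2}\oint_\Gamma\oint_\Gamma f'(u)f'(v)\log{\det}_3(I-K_{u,v})\,du\,dv. \tag{3}$$

Here $\log\det_3(I-K)=-\sum_{r\ge3}r^{-1}\operatorname{tr}K^r$ defines the regularized Fredholm determinant. We shall see that the series converges and that $w_n\ge0$.

Finally, let $\widehat m_{k,l}$ be the average, over $k+l$ distinct indices, of a $k$-cycle product times an $l$-cycle product. A cycle of length zero is read as $p$. Then

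$$\widehat\sigma_n^2=\widehat T_n^2-\sum_{k,l}\alpha_k\alpha_l\widehat m_{k,l}$$

is unbiased for $\operatorname{Var}\widehat T_n$.

## 3 Asymptotic properties

We write $\|\cdot\|_s$ for $L^s$ norms and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. The following assumptions will be used.

**Assumption (a).** $p/n\to c\in(0,\infty)$.

**Assumption (b).** There are constants $q>4$ and $\kappa$ such that $\|v^\top\mathbf x\|_q\le\kappa$ for all $n$ and all unit vectors $v$.

**Assumption (c).** The contour $\Gamma$ and the function $f$ are as in Section 2 and do not depend on $n$. All eigenvalues of $\Sigma$ lie inside $\Gamma$, at distance at least $\eta>0$ from it.

**Assumption (d).** There is $\rho_0\in(0,1)$ such that $\sup_\Gamma\rho_n\le\rho_0$ for all large $n$.

**Assumption (e).** $\liminf\sigma_n>0$, and $\|\ell\|_s=O(\sqrt n\,\sigma_n)$ for some $s>2$.

Inequality (6) below gives $\rho_n(u)\le\kappa^4(p/n)\|R_u\|^2$. So for entire $f$, such as the sine function used by Li and Yao (2015), (c) and (d) hold on a large circle, with $\rho_0$ as small as we please. The moment condition in (e) holds if $\|\ell\|_s=O(\|\ell\|_2+\sqrt n)$. It is automatic when $V_1$ has order $n$.

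**Theorem 1** *Under assumptions* (a)–(d), *the following hold.*

(i) *For large $n$, the bias of $\widehat H(f)$ is at most $n^{-2}$ under every law whose second moment matrix has its spectrum in $\mathcal D$.*

(ii) *We have $V_r\le C\rho_0^r$ for $2\le r\le N_n$, and*

$$\Big\|\widehat T_n-\operatorname{tr}f(\Sigma)-\sum_{r\le N_n}U_r\Big\|_2=O(1/n).$$

*In particular, $\|\widehat H(f)-H_p(f)-U_1/p\|_2=O(1/n)$.*

(iii) $p^2\,\mathrm E\{\widehat H(f)-H_p(f)\}^2=\sigma_n^2+o(1)$, *and* $\sigma_n^2=V_1+O(1)$.

Put

$$\gamma_n=\sup\{\operatorname{Var}(\mathbf x^\top A\mathbf x):A\text{ real},\ \|A\|_{\rm HS}\le1\}.$$

Then $V_1\le C\min(\gamma_n,n)$. The error of $\widehat H(f)$ is therefore always $O_P(n^{-1/2})$, and it is $O_P(1/n)$ whenever $\gamma_n$ is bounded. The estimator does not need to know which case occurs.

**Proposition 1** *Under* (a)–(c), *suppose that $\deg f_n=O(\log n)$. A randomized algorithm using $n^{O(1)}$ arithmetic operations returns a statistic whose conditional mean given the data is $\widehat T_n$, and whose $L^2$ distance from $\widehat T_n$ is at most $1/n$.*

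The exponent depends on $f$, $\mathcal D$, $\kappa$ and $c$, and it may be large.

For the limiting law, let $G$ be a centred Gaussian symmetric matrix whose entries have the same covariances as those of $\Delta_1$. Let $Z$ be an independent standard normal variable. Define

$$J(G)=\frac12\frac{d^2}{dt^2}\operatorname{tr}f(\Sigma+tG)\Big|_{t=0},\qquad Y_n=\frac{\operatorname{tr}f'(\Sigma)G}{\sqrt n}+\frac{J(G)-\mathrm EJ(G)}n+\sqrt{w_n}\,Z .$$

**Theorem 2** *Under assumptions* (a)–(e), *the following hold.*

(i) *The Lévy–Prokhorov distance between the laws of $p\{\widehat H(f)-H_p(f)\}/\sigma_n$ and $Y_n/\sigma_n$ tends to zero.*

(ii) *If $\sigma_n\to\infty$, or if $\gamma_n=o(p)$, then $p\{\widehat H(f)-H_p(f)\}/\sigma_n\xrightarrow{\mathcal D}N(0,1)$.*

(iii) *In either case of* (ii), *if $\rho_0<1/2$, then $\widehat\sigma_n^2/\sigma_n^2\to1$ in probability.*

Parts (ii) and (iii) give confidence intervals computed from the data. Section 4 shows that the limit in (i) need not be normal.

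We turn to optimality. Fix any $0<\varepsilon<\eta/\kappa^2$ and let

$$\mathcal N_n=\{Q:\ |dQ/dP-1|\le\varepsilon\}.$$

The second moment matrix $\Sigma_Q$ of each $Q\in\mathcal N_n$ has its spectrum in $\mathcal D$. For a square integrable statistic $T_n$, put

$$b_n=\sup_{Q\in\mathcal N_n}|\mathrm E_QT_n-\operatorname{tr}f(\Sigma_Q)|,\qquad T_n^\perp=T_n-\mathrm ET_n-\sum_i\{\mathrm E(T_n\mid\mathbf x_i)-\mathrm ET_n\}.$$

Thus $\|T_n^\perp\|_2$ is the distance from $T_n$ to the sums of functions of single observations. For $\widehat T_n$, Theorem 1 gives $b_n=O(1/n)$.

**Theorem 3** *Suppose that* (a)–(c) *hold.*

(i) *If $b_n\to0$, then for every fixed $N$,*

$$\|T_n^\perp\|_2^2\ge\sum_{r=2}^NV_r-o(1).$$

(ii) *If* (d) *and* (e) *also hold and $b_n=o(\sigma_n)$, then*

$$\liminf\ \operatorname{Var}(T_n)/\sigma_n^2\ge1 .$$

*If the ratio tends to one, then $\|T_n-\widehat T_n\|_2=o(\sigma_n)$.*

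Hence (3) is the exact variance bound in this class, and the estimator that attains it is asymptotically unique. The classical first order bound is only the term $V_1$. The proof uses only even densities $dQ/dP$. For symmetric $P$ the result therefore remains true if $\mathcal N_n$ is restricted to centred laws.

**Corollary 1** *Under* (a) *and* (b), *let $u$ be nonreal with $\liminf\rho_n(u)\ge1$. Every estimator $T_n$ of $\log\det(uI-\Sigma)$ with $b_n\to0$ satisfies $\|T_n^\perp\|_2\to\infty$.*

So the constant one in assumption (d) cannot be increased.

## 4 Examples

For $\varphi\in L^2(P)$ let $M_\varphi=\mathrm E\,\varphi(\mathbf x)\mathbf x\mathbf x^\top$. For real $\varphi$ and $\chi$,

$$\langle\varphi,K_{u,v}\chi\rangle=\frac1n\operatorname{tr}(M_\varphi R_uM_\chi R_v),\qquad \|M_\varphi-\Sigma\,\mathrm E\varphi\|_{\rm HS}\le\sqrt{\gamma_n}\,\|\varphi\|_2. \tag{4}$$

Put

$$\tau_n(u,v)=\frac pn\int\frac{t^2\,dH_p(t)}{(u-t)(v-t)}.$$

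Taking $\varphi=\chi=1$ shows that $\rho_n(u)\ge\tau_n(u,\bar u)$ for every population.

*Concentrated quadratic forms.* Suppose that $\gamma_n=o(p)$. This covers the independent component model, and laws with a bounded Poincaré constant; in both, $\gamma_n=O(1)$. By (4), $K_{u,v}$ is within $o(1)$ in operator norm of $\tau_n(u,v)$ times the projection on the constants. Its Hilbert–Schmidt norm is bounded. Consequently, away from the spectrum,

$$\rho_n(u)=\tau_n(u,\bar u)+o(1),\qquad \operatorname{tr}K_{u,v}^r=\tau_n(u,v)^r+o(1)\quad(r\ge3).$$

The set $\{\tau_n(u,\bar u)<1\}$ is the Marčenko–Pastur inversion domain described by Deitmar (2025).

Here Corollary 1 has a converse. Let $u$ be nonreal with $\limsup\tau_n(u,\bar u)<1$. The function $\tau_n(u,\bar u)$ decreases as $|\Im u|$ grows. We can therefore take for $\mathcal D$ a large disc with thin neighbourhoods of the outward vertical rays from $u$ and $\bar u$ removed. Theorem 1 then applies to $\log(u-t)$.

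*Gaussian populations.* Wick's formula gives $\mathrm EW_1(u)W_1(v)=2\tau_n$ and $\mathrm EW_2(u)W_2(v)=\tau_n^2+O(1/n)$. Hence

$$\sigma_n^2=\frac1{2\pi^2}\oint_\Gamma\oint_\Gamma f'(u)f'(v)\log\{1-\tau_n(u,v)\}\,du\,dv+o(1). \tag{5}$$

Suppose that $H_p\to H$, and let $z(u)=u+c\int tu(u-t)^{-1}dH(t)$. Then

$$1-\tau_n(u,v)\to\frac{z(u)-z(v)}{u-v}.$$

The inverse of $z$ is $-1/\underline s$, where $\underline s$ is the companion Stieltjes transform of the limiting spectral distribution. Integrating by parts in (5) and changing variables gives the kernel

$$\frac{2\underline s'(z_1)\underline s'(z_2)}{\{\underline s(z_1)-\underline s(z_2)\}^2}-\frac2{(z_1-z_2)^2}$$

of Li and Yao (2015, Theorem 2). The two estimators thus have the same asymptotic variance, and $\widehat H(f)$ needs no mean correction.

*Scale mixtures.* Let $\mathbf x=\xi\mathbf z$, with $\mathbf z\sim N(0,\Sigma)$ independent of $\xi$, $\mathrm E\xi^2=1$ and $\mathrm E|\xi|^q<\infty$. For $f(t)=t^2$, Marčenko–Pastur inversion has the nonvanishing bias $c\operatorname{Var}(\xi^2)(\int t\,dH)^2$. Regarding $K_{u,v}$ as an operator on functions of $(\xi,\mathbf z)$ makes it a tensor product, and

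$$\rho_n(u)=\mathrm E\xi^4\;\tau_n(u,\bar u)+o(1).$$

The domain is therefore that of a Gaussian population with ratio $c\,\mathrm E\xi^4$.

*A limit that is not normal.* Let $p$ be even, and let $B$ be diagonal with trace zero and entries $\pm b$, where $0<b<1$. Let $P$ be the equal mixture of $N(0,I+B)$ and $N(0,I-B)$, and take $f(t)=t^2$. Then $\Sigma=I$, assumption (e) holds, $w_n=0$ and $J(G)=\operatorname{tr}G^2$.

We can write $G=Z_0B+G_0$, where $Z_0$ is standard normal and $G_0$ is independent of it with bounded covariance operator. The cross term in $\operatorname{tr}G^2/n$ tends to zero, and the terms involving only $G_0$ are asymptotically normal. So $p\{\widehat H(f)-H_p(f)\}$ converges in law to $cb^2(Z_0^2-1)$ plus an independent normal variable.

## 5 Application to clusters and spikes

The region $\mathcal D$ need not be connected. This extends the cluster estimates of Mestre (2008) to general populations.

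**Corollary 2** *Suppose that* (a)–(d) *hold for a given region $\mathcal D=\mathcal D_0\cup\mathcal D_1$, where $\mathcal D_0$ and $\mathcal D_1$ are disjoint, closed and symmetric about the real axis. Let $p_1$ be the number of eigenvalues of $\Sigma$ in $\mathcal D_1$.*

(i) *For $f=1_{\mathcal D_1}$, the integer nearest to $\widehat T_n$ equals $p_1$ with probability $1-O(n^{-2})$.*

(ii) *For $f(u)=u1_{\mathcal D_1}(u)$ and bounded $p_1$, the statistic $\widehat T_n$ estimates the sum of these eigenvalues with mean square error $o(1)$.*

In particular, a simple spike that can be separated by such a contour is estimated consistently. For a Gaussian population with bulk $\delta_1$, a spike $t>1$ can be separated when $c/(t-1)^2<1$. This is the threshold of Baik and Silverstein (2006).

## 6 Proofs

### 6.1 Lemmas

Assumptions (a) and (b) are in force throughout, and constants $C$ do not depend on $n$. For a complex matrix $A$ let $a_A(x,y)=x^\top Ay/\sqrt n$.

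Minkowski's inequality and (b) give $\|v^\top\mathbf x\|_q\le\kappa|v|$ for complex $v$, and $\||A\mathbf x|\|_q\le\kappa\|A\|_{\rm HS}$. Hölder's inequality gives $|\mathrm E\varphi(\mathbf x)\mathbf x|\le\kappa\|\varphi\|_{4/3}$. Hence

$$\|a_A\|_q\le\frac{\kappa^2\|A\|_{\rm HS}}{\sqrt n}\le C\|A\|, \tag{6}$$

$$|\mathrm E\,\varphi(\mathbf x_1)a_A(\mathbf x_1,\mathbf x_2)\chi(\mathbf x_2)|\le\frac{\kappa^2\|A\|}{\sqrt n}\|\varphi\|_{4/3}\|\chi\|_{4/3}. \tag{7}$$

We use the inequality of Finner (1992). Let each $F_e$ depend on some members of a family of independent variables. Suppose that, for each variable, the sum of $1/p_e$ over the functions that depend on it is at most one. Then $\mathrm E\prod|F_e|\le\prod\|F_e\|_{p_e}$.

A *cycle kernel* is a function

$$\zeta(x_1,\dots,x_r)=\prod_{j=1}^ra_{A_j}(x_j,x_{j+1}),\qquad x_{r+1}=x_1,$$

with bounded $\|A_j\|$. We write $\zeta_u$ when all $A_j=R_u$. Let $\Pi$ be the orthogonal projection that centres a kernel in each variable. For fixed $r$,

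$$\|\zeta\|_{q/2}\le\prod_j\|a_{A_j}\|_q\le C\quad(r\ge2),\qquad \|\zeta-\Pi\zeta\|_2\le Cn^{-1/2}\quad(r\ge3). \tag{8}$$

The first bound is Finner's inequality. For the second, integrating out one variable gives $n^{-1/2}$ times a cycle kernel of order $r-1$.

For a kernel $k=\Pi k$ of order $r$, let $\tilde k$ be its symmetrization, and put $\mathcal S_r(k)=n^{-r/2}\sum^*k(\mathbf x_{i_1},\dots,\mathbf x_{i_r})$. Terms with different index sets are orthogonal, so

$$\mathrm E|\mathcal S_r(k)|^2=\frac{(n)_r}{n^r}\,r!\,\|\tilde k\|_2^2,\qquad W_r(u)=\frac{n^r}{r\,(n)_r}\mathcal S_r(\Pi\zeta_u). \tag{9}$$

**Lemma 1** *Attach independent copies of $\mathbf x$ to the vertices of a multigraph without loops. Each edge is either light, with weight $1/4$ and a kernel $a_A$ with $\|A\|\le M$, or heavy, with weight $1/2$ and a kernel $k_e\in L^2$. Suppose that the total weight at each vertex is at most one. Suppose also that there are $m$ vertex-disjoint light edges such that no other edge joins two of their endpoints. If there are $L$ light edges in all, the expectation of the product of all the kernels has modulus at most*

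$$C^Ln^{-m/2}\prod_{e\ \rm heavy}\|k_e\|_2,$$

*where $C$ does not depend on the graph.*

*Proof* Put $p_e=4$ for light edges and $p_e=2$ for heavy ones, and denote the kernel of any edge by $k_e$. Condition on the vertices not covered by the $m$ chosen edges. The conditional expectation factorizes over these edges.

At each end of a chosen edge, the other edges have total weight at most $3/4$. By (7) and Hölder's inequality, its factor is at most $Cn^{-1/2}\prod_e\|k_e(\cdot,\mathbf x_\beta)\|_{p_e}$. Here $e$ runs over the adjacent edges, and $\beta$ is the uncovered end of $e$. Each of these functions of $\mathbf x_\beta$ has $L^{p_e}$ norm $\|k_e\|_{p_e}$. Now apply Finner's inequality to the remaining variables and use (6). □

**Lemma 2** *The following hold uniformly in $u,v$ at distance at least $\eta$ from the spectrum.*

(i) $\mathrm E|W_1(u)|^2\le Cn$ *and* $\mathrm E|W_2(u)|^2\le C$. *For fixed $r\ge3$,*

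$$\mathrm EW_r(u)W_r(v)=\frac2r\operatorname{tr}K_{u,v}^r+O(n^{-1/2}).$$

(ii) *If $\rho_n(u)\le\rho_0<1$ and $n$ is large, then $\mathrm E|W_r(u)|^2\le C\rho_0^r$ for all $2\le r\le N_n$.*

*Proof* The bounds for $r=1,2$ follow from (b), (8) and (9).

Let $r\ge3$. Since $R_u$ is symmetric, permuting the arguments of $\zeta_u$ gives a kernel that depends only on an undirected Hamiltonian cycle on $\{1,\dots,r\}$. Each cycle arises from $2r$ permutations. Let $\mathcal C_0$ be the standard cycle. Let $t(\mathcal C)$ be the expectation of the product of $a_{R_u}$ along $\mathcal C_0$ and $a_{R_v}$ along $\mathcal C$. Then

$$r!\,\mathrm E\,\tilde\zeta_u\tilde\zeta_v=2r\sum_{\mathcal C}t(\mathcal C),\qquad t(\mathcal C_0)=\operatorname{tr}K_{u,v}^r. \tag{10}$$

If $\mathcal C\ne\mathcal C_0$, some edge belongs to only one of the two cycles. Lemma 1, with all edges light and $m=1$, gives $t(\mathcal C)=O(n^{-1/2})$ for fixed $r$. With (8) and (9), this proves (i).

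For (ii), take $v=\bar u$ and write $K=K_{u,\bar u}$. As $\Pi$ is a contraction, it suffices to bound (10). By (6), $\|K\|_{\rm HS}\le C$. Therefore

$$\|K^j\|_{\rm HS}\le C\rho_0^j\quad(j\ge1),\qquad 0\le\operatorname{tr}K^r\le C\rho_0^r. \tag{11}$$

Suppose that $\mathcal C$ omits exactly $b\ge1$ edges of $\mathcal C_0$. Such a cycle is obtained by deleting $b$ edges and then ordering and orienting the $b$ arcs. So there are at most $\binom rbb!\,2^b\le(2r)^b$ of them.

The $r-b$ common edges form at most $b$ disjoint paths. Integrate out the interior vertices of these paths. A path of length $j$ becomes a heavy edge carrying the kernel of $K^j$. There remain $2b$ light edges, and each remaining vertex has weight one.

No two light edges are parallel. Nor is a light edge parallel to a heavy one: it would close a common path inside one of the Hamiltonian cycles, forcing $\mathcal C=\mathcal C_0$. Degrees are at most four, so at most $25$ edges meet the endpoints of a given edge or their neighbours. Greedy selection thus gives $m\ge2b/25$ light edges as required in Lemma 1. Hence

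$$|t(\mathcal C)|\le C^b\rho_0^{\,r}n^{-b/25},\qquad \sum_{\mathcal C\neq\mathcal C_0}|t(\mathcal C)|\le\rho_0^r\sum_{b\ge1}(2Cr\,n^{-1/25})^b .$$

For $r\le N_n$ and large $n$, the last series is at most one and $n^r/(n)_r\le2$. This proves (ii). □

The map $\operatorname{tr}(A\Delta_1)\mapsto\operatorname{tr}(AG)$ is an isonormal process on the subspace of $L^2(P)$ spanned by the entries of $\Delta_1$. Let $I_r$ denote its multiple Wiener–Itô integrals. The next lemma is a version of the invariance principle for multilinear forms; compare Mossel et al. (2010).

**Lemma 3** *Let $k_1,\dots,k_d$ be real kernels of fixed orders $r_1,\dots,r_d\ge1$, possibly depending on $n$. Suppose that they are multilinear in the matrices $x_jx_j^\top-\Sigma$ and bounded in $L^s$ for some $s\in(2,3]$. Then the Lévy–Prokhorov distance between the laws of $(\mathcal S_{r_j}(k_j))_j$ and $(I_{r_j}(k_j))_j$ tends to zero.*

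*Proof* Both sequences are tight, so it suffices to compare characteristic functions. In a fixed linear combination of the $\mathcal S_{r_j}(k_j)$, replace $\Delta_1,\dots,\Delta_n$ one at a time by independent copies $G_1,\dots,G_n$ of $G$.

At step $i$ the combination is $F_0+F_1$, where $F_0$ does not involve the $i$th matrix and $F_1$ is linear in it. The replacement preserves the first two conditional moments of $F_1$. By Taylor's formula, the characteristic function changes by at most $C\,\mathrm E|F_1|^s$, summed over the two versions.

Replacing one argument of a kernel by its Gaussian version multiplies the $L^s$ norm by at most a constant. Indeed, the conditional law becomes normal with the same variance. Burkholder's inequality gives $\|\sum d_j\|_s^2\le C\sum\|d_j\|_s^2$ for martingale differences. Apply it successively in each index. A kernel of order $r$ contributes $O(n^{r-1})$ terms to $F_1$, each with coefficient $n^{-r/2}$, so $\|F_1\|_s\le Cn^{-1/2}$. The total change is $O(n^{1-s/2})$.

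Finally, take $G=n^{-1/2}\sum G_i$. In the Wiener space of $(G_1,\dots,G_n)$, the Gaussian version of $\mathcal S_r(k)$ and $I_r(k)$ have kernels that differ only on tuples with a repeated index. Their mean square difference is at most $r!\,\|k\|_2^2\{1-(n)_r/n^r\}$, which tends to zero. □

The last lemma constructs the alternatives for the lower bound. Fix $r\ge2$, $\delta\in(0,1]$ and real matrices $B_1,\dots,B_r$ with norms bounded in $n$. Let $\zeta$ be their cycle kernel. Take independent $g_1,\dots,g_r\sim N(0,I_p/n)$, put $g_{r+1}=g_1$, and write $\mathrm E_g$ for expectation over them. Write $P\chi=\int\chi\,dP$. With $\phi(t)=\sin(\delta t)/\delta$ and $\theta\in\mathbb C^r$, define

$$\chi_j(x)=\phi(g_j^\top x)\,\phi(g_{j+1}^\top B_j^\top x),\qquad \psi_\theta=\sum_j\theta_j(\chi_j-P\chi_j),$$

$$L(\theta)=\mathrm E_g\prod_{i=1}^n\{1+\psi_\theta(\mathbf x_i)\},\qquad A_\theta=\int\psi_\theta(x)\,xx^\top dP(x).$$

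Since $\phi$ is odd, $\mathrm E_g\psi_\theta=0$.

**Lemma 4** (i) *There is $\theta_0>0$, independent of $n$, such that for $\max_j|\theta_j|\le\theta_0$,*

$$|\psi_\theta|\le\min(\varepsilon,1),\quad \|A_\theta\|\le\eta/2,\quad \mathrm E|L(\theta)|^2\le C,\quad \mathrm E_g\|A_\theta\|_{\rm HS}^2\le C.$$

*Here $\theta_0$ and $C$ may depend on $\delta$.*

(ii) *We have $\partial_1\cdots\partial_rL(0)=\mathcal S_r(\Pi\zeta^\delta)$, where $\sup_n\|\zeta^\delta-\zeta\|_2\to0$ as $\delta\to0$.*

*Proof* For $g\sim N(0,I_p/n)$,

$$\mathrm E\,\phi(g^\top x)\phi(g^\top y)=\delta^{-2}e^{-\delta^2(|x|^2+|y|^2)/2n}\sinh\frac{\delta^2x^\top y}n=\lambda(x,y)\frac{x^\top y}n. \tag{12}$$

Since $1\le\sinh(t)/t\le e^{|t|}$, we have $e^{-\delta^2(|x|^2+|y|^2)/2n}\le\lambda\le1$.

Differentiating $L$ and using (12) gives the formula in (ii), with

$$\zeta^\delta=\zeta\prod_j\lambda(B_j^\top x_j,x_{j+1}).$$

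The variable $1-\prod\lambda$ lies in $[0,1]$ and has mean at most $C\delta^2$. Hölder's inequality and (8), with $q/2>2$, complete the proof of (ii).

The first two bounds in (i) follow from $|\psi_\theta|\le2r\delta^{-2}\theta_0$ and $\|A_\theta\|\le\kappa^2\sup|\psi_\theta|$. For the third, let $\chi_k^*$ be built from an independent copy of the $g$'s. Integrating over the sample gives

$$\mathrm E|L(\theta)|^2\le\mathrm E\exp\Big(\theta_0^2\sum_{j,k}n\big|P(\chi_j\chi_k^*)-P\chi_j\,P\chi_k^*\big|\Big). \tag{13}$$

By Hölder's inequality, it is enough to show that each of $nP(\chi_j\chi_k^*)$ and $nP\chi_jP\chi_k^*$ has an exponential moment of some fixed order bounded in $n$.

As a function of the standard normal vectors $\sqrt n\,g_j$, the variable $\sqrt n\,P\chi_j$ has mean zero and bounded gradient. It is therefore uniformly sub-Gaussian. This deals with the second term.

The first term has the form

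$$F(z_1,\dots,z_4)=n\int\prod_{m=1}^4\phi\big(z_m^\top D_mx/\sqrt n\big)\,dP(x),$$

with independent standard normal vectors $z_m$ and bounded matrices $D_m$. Its mean is zero. The functions $\phi,\phi',\phi''$ are bounded and $\|\Sigma\|\le\kappa^2$, so the Hessian of $F$ has bounded operator norm. Thus $|\nabla F|$ is Lipschitz with a constant independent of $n$.

By (12), (6) and $|\phi'|\le1$,

$$\mathrm E|\nabla_{z_1}F|^2\le n^{-2}\,\mathrm E\prod_{m=1}^4|\mathbf x_1^\top D_m^\top D_m\mathbf x_2|\le C,$$

and likewise for the other three variables. Gaussian concentration now bounds $\mathrm E\exp(t|\nabla F|^2)$ for a fixed $t>0$. The Maurey–Pisier inequality (Pisier, 1986) states that

$$\mathrm Ee^{tF}\le\mathrm E\exp(\pi^2t^2|\nabla F|^2/8)$$

for centred $F$ and real $t$. Hence (13) is bounded for small $\theta_0$.

Finally, (12) and (6) give

$$\mathrm E_g\Big\|\int\chi_j\,xx^\top dP\Big\|_{\rm HS}^2\le n^{-2}\,\mathrm E\,|\mathbf x_1^\top\mathbf x_2|^3\,|\mathbf x_1^\top B_jB_j^\top\mathbf x_2|\le C.$$

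Also $\mathrm E_g(P\chi_j)^2\|\Sigma\|_{\rm HS}^2\le Cp/n$. Together these give the last bound in (i). □

### 6.2 Proofs of the main results

*Proof of Theorem 1* Under any law with second moment matrix $\Sigma_Q$, the mean of $\widehat T_n$ is $\operatorname{tr}f_n(\Sigma_Q)$. So (i) follows from (1).

Let $\Psi$ be a polynomial in the entries of a matrix, and write $\Psi(\Sigma+A)=\sum_r\Psi_r(A,\dots,A)$ with $\Psi_r$ multilinear. Substitute $\mathbf x_i\mathbf x_i^\top=\Sigma+\Delta_i$ in the U-statistic that estimates $\Psi(\Sigma)$. This shows that it equals

$$\sum_r\frac1{(n)_r}\sum\nolimits^*\Psi_r(\Delta_{i_1},\dots,\Delta_{i_r}). \tag{14}$$

Take $\Psi=\operatorname{tr}f_n$ and use (2). We obtain the exact identity

$$\widehat T_n=\operatorname{tr}f_n(\Sigma)+\sum_{r\le N_n}\frac1{2\pi\mathrm i}\oint_\Gamma f_n'(u)W_r(u)\,du .$$

Lemma 2 and (1) now give (ii).

By the Cauchy–Schwarz inequality and (11),

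$$|\operatorname{tr}K_{u,v}^r|=|\mathrm E\zeta_u\zeta_v|\le C\rho_0^r\qquad(u,v\in\Gamma).$$

So the series in (3) converges uniformly, and

$$w_n=\sum_{r\ge3}\frac2r\,\mathrm E\Big(\frac1{2\pi\mathrm i}\oint_\Gamma f'(u)\zeta_u\,du\Big)^2\ge0 .$$

By Lemma 2(i), the $r$th term is $V_r+o(1)$ for fixed $r$. Both series have uniformly geometric tails, so $\sum_{3\le r\le N_n}V_r=w_n+o(1)$. Orthogonality, part (ii) and $V_1=O(n)$ give (iii). □

*Proof of Theorem 2* We may assume $s\le\min(3,q/2)$. Put

$$h_r=\frac1{2\pi\mathrm ir\,\sigma_n}\oint_\Gamma f'(u)\,\Pi\tilde\zeta_u\,du,\qquad\text{so that}\qquad \frac{U_r}{\sigma_n}=\frac{n^r}{(n)_r}\mathcal S_r(h_r).$$

By (8) and (e), each $h_r$ is bounded in $L^s$. Theorem 1(ii) allows us to truncate at a fixed order $N$ and let $N\to\infty$ at the end. Lemma 3 then allows us to replace $U_r/\sigma_n$ by $I_r(h_r)$. Note that $I_1(h_1)+I_2(h_2)$ is the sum of the first two terms of $Y_n/\sigma_n$.

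Let $\otimes_m$ denote contraction over $m$ variables. We claim that

$$\|h_r\otimes_mh_r\|_2\to0\qquad(r\ge3,\ 1\le m<r). \tag{15}$$

By (8) we may omit $\Pi$. The squared norm is then a bounded integral of finitely many graph expectations. Each graph is a union of four $r$-cycles, on vertex sets $S\cup T$, $S\cup T'$, $S'\cup T$ and $S'\cup T'$. Here $S,S',T,T'$ are disjoint and nonempty, so every vertex has degree four.

The first cycle has an edge from $S$ to $T$. No other cycle contains both ends of this edge, and the first cycle has no double edge because $r\ge3$. Lemma 1 bounds the expectation by $Cn^{-1/2}$, which proves (15).

For $m\le r'\le r$ and $m<r$, the Cauchy–Schwarz inequality also gives

$$\|h_r\otimes_mh_{r'}\|_2^2\le\|h_r\otimes_{r-m}h_r\|_2\,\|h_{r'}\|_2^2. \tag{16}$$

We now use the product formula and Gaussian integration by parts (Nourdin and Peccati, 2012, Chapter 2); compare Nourdin and Rosiński (2014). The product formula is

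$$I_r(h_r)I_{r'}(h_{r'})=\sum_{m\ge0}m!\binom rm\binom{r'}mI_{r+r'-2m}(h_r\otimes_mh_{r'}). \tag{17}$$

Put $F=\sum_{r=3}^NI_r(h_r)$, $Y=I_1(h_1)+I_2(h_2)$ and

$$\Lambda(X)=\sum_{r=3}^N\frac1r\langle DX,DI_r(h_r)\rangle,$$

where $D$ is the Malliavin derivative. For $\Phi(t)=\mathrm Ee^{\mathrm itF+\mathrm it'Y}$, integration by parts gives

$$\Phi'(t)=-\mathrm E\big[\{t\Lambda(F)+t'\Lambda(Y)\}e^{\mathrm itF+\mathrm it'Y}\big].$$

By the product formula, $\Lambda(F)-\mathrm EF^2$ and $\Lambda(Y)$ are finite combinations of multiple integrals of the contractions in (16), with $r\ge3$ and $m\ge1$. They therefore tend to zero in $L^2$. Hence

$$\Phi(t)=\Phi(0)e^{-t^2\mathrm EF^2/2}+o(1).$$

Since $\mathrm EF^2=w_n/\sigma_n^2+O(\rho_0^N)+o(1)$, this proves (i).

In either case of (ii), (15) also holds for $r=2$. If $\sigma_n\to\infty$, then $\|h_2\|_2\to0$. If $\gamma_n=o(p)$, then (4) shows that $h_2$ has operator norm $O(\gamma_n/n)=o(1)$, while $\|h_2\|_2$ is bounded. Repeat the argument with $F=\sum_{r=2}^NI_r(h_r)$ and the normal variable $Y=I_1(h_1)$. This proves (ii).

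For (iii), define $h_r$ and $U_r$ with $f_n$ in place of $f$. By (1), this changes each fixed $h_r$ by $o(1)$ in $L^s$ and preserves the geometric bounds. Apply (14) to $\Psi(A)=\{\operatorname{tr}f_n(A)-\operatorname{tr}f_n(\Sigma)\}^2$. We get

$$\frac{\widehat\sigma_n^2}{\sigma_n^2}=\Big(\sum_{r\ge1}\frac{U_r}{\sigma_n}\Big)^2-\sum_{r,r'\ge1}\frac{n^{r+r'}}{(n)_{r+r'}}\mathcal S_{r+r'}(h_r\otimes h_{r'}),$$

with $r,r'\le N_n$. By (9), $r!\,\|h_r\|_2^2\le C\rho_0^r$. So the $(r,r')$ term of the double sum has second moment at most

$$C(r+r')!\,\|h_r\|_2^2\|h_{r'}\|_2^2\le C(2\rho_0)^{r+r'}.$$

Since $\rho_0<1/2$, both sums may be truncated at $N$. By Lemma 3 and tightness, the truncated expression has asymptotically the same law as

$$\sum_{r,r'\le N}\{I_r(h_r)I_{r'}(h_{r'})-I_{r+r'}(h_r\otimes h_{r'})\}.$$

By (15)–(17), now valid for $r\ge2$, this equals $\sum_{r\le N}r!\,\|h_r\|_2^2+o_P(1)$. The sum is $1+O(\rho_0^N)+o(1)$, which proves (iii). □

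*Proof of Theorem 3* (i) The sum $\sum_{r=2}^NV_r$ is bounded, by (8) and (9). So it suffices to consider subsequences along which $\|T_n^\perp\|_2$ is bounded.

Fix $r\ge2$, $\delta$ and $B_1,\dots,B_r$ as in Lemma 4. On the polydisc $\max|\theta_j|<\theta_0$ define

$$\Phi_n(\theta)=\mathrm E[T_n^\perp L(\theta)]-\sum_{k\ge2}\frac1{2\pi\mathrm ik}\oint_\Gamma f'(u)\,\mathrm E_g\operatorname{tr}(R_uA_\theta)^k\,du .$$

We have $|\operatorname{tr}(R_uA_\theta)^k|\le C2^{-k}\|A_\theta\|_{\rm HS}^2$. By Lemma 4, the functions $\Phi_n$ are therefore holomorphic and uniformly bounded.

For real $\theta$, the law $Q=(1+\psi_\theta)P$ belongs to $\mathcal N_n$, and $\Sigma_Q=\Sigma+A_\theta$. Since $\mathrm E_g\psi_\theta=0$, we have $\mathrm E\{L(\theta)\mid\mathbf x_i\}=1$ and $\mathrm E_gA_\theta=0$. Thus (2) gives

$$\Phi_n(\theta)=\mathrm E_g\{\mathrm E_QT_n-\operatorname{tr}f(\Sigma_Q)\}-\{\mathrm ET_n-\operatorname{tr}f(\Sigma)\},$$

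and $|\Phi_n(\theta)|\le2b_n\to0$. By Montel's theorem and the identity theorem, $\Phi_n\to0$ locally uniformly. In particular, $\partial_1\cdots\partial_r\Phi_n(0)\to0$.

The $k$th term of the series is homogeneous of degree $k$ in $\theta$. For $k=r$ it equals $\mathrm E[U_rL(\theta)]$, because $\mathrm E_Q\Delta_i=A_\theta$. Lemma 4(ii) therefore gives

$$\mathrm E[(T_n^\perp-U_r)\,\mathcal S_r(\Pi\zeta^\delta)]\to0 .$$

Letting $\delta\to0$ and using (9), we may replace $\zeta^\delta$ by $\zeta$. By multilinearity in $B_1,\dots,B_r$, we may then take $\zeta=\zeta_u$. Integrating against $f'(u)$, with dominated convergence, yields

$$\mathrm E[T_n^\perp U_r]=V_r+o(1). \tag{18}$$

Expanding $\|T_n^\perp-\sum_{r=2}^NU_r\|_2^2\ge0$ proves (i).

(ii) It suffices to consider subsequences on which $\operatorname{Var}T_n=O(\sigma_n^2)$ and $\sigma_n$ is either bounded or tends to infinity. Put $X_n=(T_n-\widehat T_n)/\sigma_n$. Then $\|X_n\|_2$ is bounded and $\sup_{\mathcal N_n}|\mathrm E_QX_n|\to0$.

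Let $\psi$ be the centred version of $\ell\,1_{\{|\ell|\le n\sigma_n\}}/(n\sigma_n)$. Then $|\psi|\le2$ and $nP\psi^2\le1$. The polynomials

$$\theta\mapsto\mathrm E\Big[X_n\prod_i\{1+\theta\psi(\mathbf x_i)\}\Big]$$

are uniformly bounded on the unit disc and tend to zero for small real $\theta$. As before, their derivatives at zero tend to zero. By (e),

$$\Big\|\sum_i\psi(\mathbf x_i)-U_1/\sigma_n\Big\|_2^2=O(n^{1-s/2}).$$

Hence $\mathrm E[X_nU_1]=o(\sigma_n)$.

We also have $\mathrm E[X_n\sum_{2\le r\le N_n}U_r]=o(\sigma_n)$. If $\sigma_n\to\infty$, this holds because the sum is bounded in $L^2$. If $\sigma_n$ is bounded, then $b_n\to0$, so (18) applies to both $T_n$ and $\widehat T_n$. Theorem 1(ii) controls the tail of the sum.

Thus $X_n$ is asymptotically orthogonal to $\{\widehat T_n-\operatorname{tr}f(\Sigma)\}/\sigma_n$, and

$$\operatorname{Var}(T_n)/\sigma_n^2=1+\mathrm EX_n^2+o(1).$$

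Both assertions follow. □

*Proof of Corollary 1* Assumption (c) holds for the two real parts $f_1,f_2$ of $f(t)=\log(u-t)$, on a thin contour around $[0,\kappa^2]$. For this $f$, the expansion of the log determinant gives $U_r=-W_r(u)$. For even $r\ge4$, Lemma 2(i) and self-adjointness give

$$\mathrm E|U_r|^2=\frac2r\operatorname{tr}K_{u,\bar u}^r+o(1)\ge\frac2r\rho_n(u)^r+o(1).$$

Apply Theorem 3(i) to the real and imaginary parts of $T_n$. We get $\liminf\|T_n^\perp\|_2^2\ge\sum_{j=2}^N1/j$ for every $N$. □

*Proof of Corollary 2* In (i) we have $f'=0$, so all $U_r$ vanish. The claim follows from Theorem 1(ii) and Chebyshev's inequality.

In (ii), $f'(\Sigma)$ is a projection of rank $p_1$, so $V_1=O(1/n)$. Write $R_u=R_u^0+R_u^1$ according to the eigenvalues in $\mathcal D_0$ and $\mathcal D_1$, and expand $\zeta_u$. The term containing only $R_u^0$ is analytic in $\mathcal D_1$ and integrates to zero. By (6) and (8), every other term has $L^2$ norm $O(n^{-1/2})$. Thus $V_r\to0$ for each fixed $r$, and Theorem 1(ii) completes the proof. □

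*Proof of Proposition 1* We use the colour coding of Alon et al. (1995). Give each index an independent uniform colour in $\{1,\dots,k\}$. Let $S_j$ be the sum of $\mathbf x_i\mathbf x_i^\top$ over the indices of colour $j$. For sets $\mathcal J$ of colours, compute recursively

$$M(\emptyset)=I,\qquad M(\mathcal J)=\sum_{j\in\mathcal J}M(\mathcal J\setminus\{j\})S_j .$$

This takes $2^kn^{O(1)}$ operations. A given set of $k$ indices receives distinct colours with probability $\pi_k=k!/k^k\ge e^{-k}$. Therefore

$$m_k^*=\frac{\operatorname{tr}M(\{1,\dots,k\})}{\pi_k\,(n)_k}$$

has conditional mean $\widehat m_k$.

Group the cycle products by their index sets. The product of two such groups has nonnegative expectation, as one sees by conditioning on their common observations. Hence $\mathrm E(m_k^*)^2\le e^k\,\mathrm E\widehat m_k^2$. Identity (14) and Lemma 2, applied on a large circle, give $\mathrm E\widehat m_k^2\le p^2C^k$.

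Since $f_n$ is uniformly bounded on a fixed disc inside $\mathcal D$, its coefficients satisfy $|\alpha_k|\le C^{1+\deg f_n}$. When $\deg f_n=O(\log n)$, all these quantities are polynomial in $n$. Averaging $\sum_k\alpha_km_k^*$, with $m_0^*=p$, over polynomially many independent colourings gives the result. □
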